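\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Bez}{Bez}

\title{Exact inertia laws for indefinite eigenvalue problems\\ and lower bounds on their size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
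For a Hermitian pencil $A-zB$ with nonsingular indefinite $n\times n$ coefficients, bounds of Nakatsukasa and Noferini confine the number of positive eigenvalues to a range of length $2k$, where $k$ is the smallest positive or negative index of inertia of $A$ or $B$. We ask what can be gained from the inertia of other Hermitian matrices, with entries polynomial in those of $A$ and $B$. Call size times degree the weight of such a matrix. We prove that no finite set of matrices of weight below $n\max\{2(n-2k+1),n-k\}$ shortens the range in the worst case. For pencils with simple eigenvalues, weight $2n(n-k)$ does shorten it, and we give an affine matrix of size $2n^2-n$ whose signature equals the number of real eigenvalues. No smaller affine matrix has this property. For Hermitian matrix polynomials of degree $d$ with nonsingular leading coefficient and simple eigenvalues, we construct a quadratic matrix of the optimal size $dn^2$ whose signature is the number of real eigenvalues to the right of a given point minus the number to its left.
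\end{abstract}

\noindent\textbf{Key words.} Sylvester's law of inertia, indefinite pencil, Hermitian matrix polynomial, real eigenvalues, discriminant, lower bound

\smallskip
\noindent\textbf{AMS subject classifications.} 15A18, 15A22, 15A63, 14P10

\section{Introduction}\label{sec:intro}
Let $H$ be a Hermitian matrix or form. We write $(n_+(H),n_0(H),n_-(H))$ for its \emph{inertia} and $s(H)=n_+(H)-n_-(H)$ for its \emph{signature}. For Hermitian $A,B\in\C^{n\times n}$ with $B$ nonsingular, let $n_+(A,B)$, $n_-(A,B)$, $n_R(A,B)$ and $n_C(A,B)$ count the positive, negative, real and nonreal roots of $\det(A-zB)$, with multiplicity. We call the pair $(A,B)$ \emph{simple} if $B$ is nonsingular and these $n$ roots are distinct.

When $B$ is positive definite, Sylvester's law of inertia gives $n_+(A,B)=n_+(A)$, and two shifts then count the eigenvalues in an interval. Without definiteness the equality becomes a pair of inequalities. For nonsingular $A$ and $B$, put
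\begin{equation}\label{eq:kl}
k=\min\{n_+(A),n_-(A),n_+(B),n_-(B)\},\qquad \ell=|n_+(A)-n_-(B)|.
\end{equation}
The bounds of Nakatsukasa and Noferini \cite[Thm.~4]{NN} then read
\begin{equation}\label{eq:NN}
\ell\le n_+(A,B)\le \ell+2k,\qquad n-\ell-2k\le n_-(A,B)\le n-\ell,\qquad 0\le n_C(A,B)\le 2k .
\end{equation}
Their sharpness result \cite[Thm.~7]{NN} concerns what can be deduced from the inertias of $A$ and $B$ alone. It leaves room for better laws that use other matrices, such as $AB+BA$, block matrices in $A$ and $B$, or compressions of these.

Several other results connect signatures with real eigenvalues. Precursors of \eqref{eq:NN} are due to Carlson \cite{Carlson} and Johnson \cite{Johnson}; see also Wathen \cite{Wathen}. Kosti\'c and Voss \cite{KV} obtained exact counts for problems with a minmax characterization. In general, a change in the inertia of $A-tB$ counts each eigenvalue with a sign \cite{KM,MNTX}, and opposite signs cancel. The method of Hermite and Sylvester \cite[Ch.~4, 9]{BPR} avoids cancellation, but it works with the coefficients of $\det(A-zB)$: the resulting Bezoutian has entries of degree $2n$ in $A$ and $B$. The idea of trading degree for size is familiar from Fuller's Kronecker product criteria for stability \cite{Fuller}, and Lax \cite{Lax} used commutators to study the discriminant of a symmetric matrix.

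Here we determine how large a matrix has to be in order to improve \eqref{eq:NN}. We allow any finite set of Hermitian matrices whose entries are polynomials in the entries of $A$ and $B$, and we measure each by its \emph{weight}, the product of its size and its degree. Our main result, Theorem~\ref{thm:lower}, says that if $k\ge1$ and all weights are smaller than
\begin{equation}\label{eq:omega}
\omega(n,k)=n\max\{2(n-2k+1),\,n-k\}\ \ge\ n^2/2,
\end{equation}
then every one of the values $\ell,\ell+2,\dots,\ell+2k$ of $n_+(A,B)$ occurs among simple pairs on which all the computed inertias agree. For simple pairs this is no longer so at weight $2n(n-k)$. The threshold is therefore found exactly for $k=1$, asymptotically in the nearly definite case $k=o(n)$, and within a factor of two for all $k$.

At weight about $2n^2$, exact counts become possible with entries of degree only one or two. For instance, if $(A,B)$ is real symmetric and simple, then the quadratic form
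\[
(K,L)\mapsto\tr\big((AK+BL)^2\big),\qquad K^T=-K,\quad L^T=-L,
\]
has signature $n_C(A,B)$. We give three such laws for simple pencils and one for simple matrix polynomials, and prove that each has the smallest possible size for its degree. We have not found these laws in the literature. They are not proposed as fast algorithms, since a dense factorization of size $n^2$ costs more than computing the eigenvalues.

Section~\ref{sec:tests} fixes the terminology and recalls two facts on inertia. The exact laws for pencils are in Section~\ref{sec:exact} and the lower bounds are in Section~\ref{sec:lower}. Section~\ref{sec:poly} treats matrix polynomials. In Section~\ref{sec:geom} we extend the laws for pencils to multiple eigenvalues, and Section~\ref{sec:ex} contains two examples.

\section{Inertia tests}\label{sec:tests}
An \emph{inertia test} of size $N$ and degree $e$ is an $N\times N$ Hermitian matrix $H(A,B)$ whose entries are polynomials of degree at most $e$ in the real and imaginary parts of the entries of $A$ and $B$. Its \emph{weight} is $Ne$. No invariance under congruence is required, and $H$ may be singular everywhere. Two pairs are \emph{indistinguishable} by a set of tests if every test in the set has the same inertia at both. The set \emph{determines} a quantity on a class of pairs if indistinguishable members of the class always have the same value of that quantity.

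Our lower bounds use only real symmetric pairs. Let $r$ be the largest rank of $H$ on such pairs. A \emph{critical minor} of $H$ is any $r\times r$ minor that does not vanish identically on them (the constant $1$ if $r=0$). It is a polynomial in the $n(n+1)$ entries of a symmetric pair, and its degree is at most the weight of $H$.

\begin{lemma}\label{lem:minor}
The inertia of a test is locally constant on the open set of real symmetric pairs at which a given critical minor is nonzero.
\end{lemma}
\begin{proof}
The rank is constant on this set, and the eigenvalues are continuous.
\end{proof}

The constructions rest on a standard fact about saddle point matrices; see, e.g., \cite{CC}.

\begin{lemma}\label{lem:saddle}
Let $G$ be Hermitian and $E$ arbitrary. The form $(u,v)\mapsto u^*Gu+2\re(v^*Eu)$ has the same signature as the restriction of $u^*Gu$ to $\ker E$.
\end{lemma}
\begin{proof}
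Choose coordinates $u=(u_1,u_2)$, $v=(v_1,v_2)$ with $v^*Eu=v_1^*u_2$. Adding a suitable linear function of $u$ to $v_1$ turns the form into $u_1^*G_{11}u_1+2\re(v_1^*u_2)$. The last term has signature zero.
\end{proof}

To see what a test has to detect, consider
\begin{equation}\label{eq:block}
J(y,\epsilon)=\begin{bmatrix}1&y\\ y&\epsilon\end{bmatrix},\qquad
R=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
\det(J(y,\epsilon)-zR)=\epsilon-(z-y)^2 .
\end{equation}
As $\epsilon$ decreases through $0$, two real eigenvalues meet in a Jordan block and leave the axis. For fixed $t\ne y$ the inertia of $J(y,\epsilon)-tR$ does not change. By Lemma~\ref{lem:minor}, an arbitrary test can notice the event only if its critical minors vanish at $\epsilon=0$. In Section~\ref{sec:lower} we let $k$ such events happen at once, in a generic basis.

\section{Exact inertia laws for indefinite pencils}\label{sec:exact}
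Let $\langle X,Y\rangle=\tr(X^*Y)$ on $\C^{n\times n}$. Below, $X$ ranges over all complex matrices, $S$ over those with $S^T=S$, and $K,L$ over those with $K^T=-K$, $L^T=-L$. Given Hermitian $A$ and $B$, define the Hermitian forms
\begin{align*}
\cL(X,K,L)&=\langle X,X^T\rangle+2\re\langle AK+BL,X\rangle,\\
\cC(K,L)&=\langle AK+BL,(AK+BL)^T\rangle,\\
\cS(S,K)&=\re\langle S+K,ASB^T\rangle .
\end{align*}
Their matrices in fixed bases are inertia tests. The test $\cL$ has degree $1$ and size $2n^2-n$. The tests $\cC$ and $\cS$ have degree $2$ and sizes $n(n-1)$ and $n^2$.

\begin{theorem}\label{thm:exact}
Every simple Hermitian pair $(A,B)$ satisfies
\[
s(\cL)=n_R(A,B),\qquad s(\cC)=n_C(A,B),\qquad s(\cS)=n_+(A,B)-n_-(A,B).
\]
\end{theorem}

\begin{remark}
Let $\cS_t$ be the form $\cS$ of the pair $(A-tB,B)$. If $a<b$ are not eigenvalues, then the interval $(a,b)$ contains exactly $\frac12(s(\cS_a)-s(\cS_b))$ eigenvalues. Thus $\cS_t$ plays the part that $A-tB$ plays when $B$ is positive definite.
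\end{remark}

The proof realizes Hermite's trace form on a subspace cut out by equations that are linear in $A$ and $B$. Put $M=B^{-1}A$ and
\[
\cN_\pm=\{X:(AX)^T=\pm AX,\ (BX)^T=\pm BX\}.
\]
For later use we allow multiple eigenvalues, and write $\gamma(\lambda)=\dim\ker(A-\lambda B)$.

\begin{lemma}\label{lem:trace}
Let $A,B$ be Hermitian with $B$ nonsingular, and let $p\in\{0,1\}$. Then $q_p(X)=\tr(\overline X M^pX)$ is a Hermitian form on $\cN_+$ and on $\cN_-$, and
\[
s(q_p|_{\cN_+})+s(q_p|_{\cN_-})=\sum_{\lambda\in\R}\sign(\lambda^p)\gamma(\lambda),
\]
where $\lambda^0=1$. If the pair is simple, then $\cN_-=0$.
\end{lemma}
\begin{proof}
Let $\cN=\{X:MX=X\overline M\}$. In terms of $W=BX$, this equation reads $AB^{-1}W=W(AB^{-1})^T$, and it is preserved by $W\mapsto W^T$. When $W^T=\pm W$, it is equivalent to $(AX)^T=\pm AX$. Hence $\cN=\cN_+\oplus\cN_-$.

For $X,Y\in\cN$, the conjugate of $\tr(\overline XM^pY)$ is $\tr(X\overline M^p\overline Y)=\tr(\overline YM^pX)$, so the form is Hermitian on $\cN$. If $X\in\cN_+$ and $Y\in\cN_-$, then $\overline XB^{-1}=B^{-T}\,\overline{BX}\,B^{-1}$ is symmetric and $BM^pY$ is skew-symmetric. Their product has trace zero, so $\cN_+$ and $\cN_-$ are orthogonal. It remains to find the signature on $\cN$.

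Since $BM=M^*B$, the matrix $M$ is similar to $\overline M$, and so $M=UM_0U^{-1}$ with $M_0$ real. The substitution $X=UY\overline U^{-1}$ identifies $\cN$ with the matrices $Y$ that commute with $M_0$, and $q_p$ with $\tr(\overline YM_0^pY)$. This is the Hermitian extension of the quadratic form $\tr(M_0^pY^2)$ on the real matrices commuting with $M_0$. These matrices preserve the real primary decomposition of $M_0$, so we may treat each primary component separately.

On a component with a nonreal pair of eigenvalues there is a real polynomial $D$ in $M_0$ with $D^2=-I$. The substitution $Y\mapsto DY$ reverses the sign of the form, so its signature is zero.

On a component with a real eigenvalue $\lambda$, the matrix $(M_0-\lambda I)Y^2$ is nilpotent, and the form equals $\lambda^p\tr(Y^2)$. Suppose there are $r_m$ Jordan blocks of size $m$. After a reordering of the Jordan basis, the commuting matrices are block triangular, and their diagonal blocks are arbitrary matrices $Y_m\in\R^{r_m\times r_m}$, with $Y_m$ repeated $m$ times \cite[Ch.~VIII]{Gant}. Thus $\tr(Y^2)=\sum_m m\tr(Y_m^2)$. Splitting $Y_m$ into symmetric and skew-symmetric parts shows that $\tr(Y_m^2)$ has signature $r_m$. As $\sum_m r_m=\gamma(\lambda)$, the formula follows.

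Finally, for a simple pair $\dim\cN=n$. The space $\cN_+$ is defined by $n(n-1)$ linear equations, so it has dimension at least $n$. Hence $\cN_-=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We have $\langle AK+BL,X\rangle=\langle K,AX\rangle+\langle L,BX\rangle$, which vanishes for all $K,L$ exactly when $X\in\cN_+$. Also $\langle X,X^T\rangle=q_0(X)$. Lemmas~\ref{lem:saddle} and~\ref{lem:trace} give $s(\cL)=s(q_0|_{\cN_+})=n_R(A,B)$.

With $Y=X+(AK+BL)^T$, completing the square gives $\cL=\langle Y,Y^T\rangle-\cC(K,L)$. The form $\langle Y,Y^T\rangle$ has signature $\binom{n+1}2-\binom n2=n$. Therefore $s(\cC)=n-s(\cL)=n_C(A,B)$.

By Lemma~\ref{lem:saddle}, $s(\cS)$ is the signature of $\langle S,ASB^T\rangle$ on the symmetric $S$ for which $ASB^T$ is symmetric. The map $S\mapsto X=SB^T$ is a bijection from this space onto $\cN_+$. Since $\overline X=\overline SB$, we get $\langle S,ASB^T\rangle=\tr(\overline SAX)=q_1(X)$. Lemma~\ref{lem:trace} completes the proof.
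\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{The weight needed to narrow the inertia bounds}
The case $j=k$ of the next theorem is the result announced in the introduction. Smaller values of $j$ give the price of larger improvements.

\begin{theorem}\label{thm:lower}
Prescribe the inertias of two nonsingular indefinite $n\times n$ matrices, define $k$ and $\ell$ by \eqref{eq:kl}, and let $1\le j\le k$. For every finite set of tests of weight less than $\omega(n,j)$, there are simple real symmetric pairs $(A_h,B_h)$, $h=0,\dots,j$, that have the prescribed inertias, are indistinguishable from one another, and satisfy
\[
n_+(A_h,B_h)=\ell+2k-2h,\qquad n_C(A_h,B_h)=2h .
\]
The same holds if each test merely has a critical minor of degree less than $\omega(n,j)$.
\end{theorem}

For $j=1$ this is an instance of a familiar principle: an algebraic decision procedure has to test a multiple of the equation of any irreducible boundary (see, e.g., \cite{BCS}). For larger $j$ the relevant variety has codimension $j$, and we have to show that it lies on no hypersurface of low degree. We first do so for scalar polynomials. Let $\cP_m$ be the space of complex polynomials in $z$ of degree at most $m$, and let
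\[
Z_{n,j}=\{g^2q: g\in\cP_j,\ q\in\cP_{n-2j}\},\qquad \cP_n=Z_{n,0}\supseteq Z_{n,1}\supseteq\cdots .
\]
We use the following known results.
\begin{itemize}
\item[(F1)] For $m\ge2$, the set $Z_{m,1}$ is the zero set of the discriminant of binary forms of degree $m$, which is irreducible of degree $2m-2$ \cite[Ch.~12]{GKZ}.
\item[(F2)] No nonzero polynomial of degree at most $r$ on $\cP_{2r}$ vanishes on the set of squares $Z_{2r,r}$. For $r\ge2$ this is part of a theorem of Raicu, Sam, Weyman and Yang \cite[Thm.~1.1]{RSWY}, and for $r=1$ it follows from (F1).
\item[(F3)] The complex symmetric pairs with $\det(A-zB)\equiv0$ form a set of codimension $n+1$ among all complex symmetric pairs. This is due to Waterhouse \cite{Wat}; see also \cite{DDD}.
\item[(F4)] Strictly equivalent complex symmetric pencils are related by a congruence $(A,B)\mapsto(T^TAT,T^TBT)$ \cite[Ch.~XII]{Gant}.
\end{itemize}
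Only the term $n-k$ in \eqref{eq:omega} depends on (F2), and that term matters only if $3k>n+2$.

\begin{lemma}\label{lem:scalar}
Let $1\le j\le n/2$. A nonzero polynomial $G$ on $\cP_n$ that vanishes on $Z_{n,j}$ has degree at least $\max\{2(n-2j+1),n-j\}$.
\end{lemma}
\begin{proof}
Let $i<j$ be the largest index such that $G$ does not vanish identically on $Z_{n,i}$. Choose $g\in\cP_i$ for which $q\mapsto G(g^2q)$ is a nonzero polynomial on $\cP_{n-2i}$. By the choice of $i$, this polynomial vanishes on $Z_{n-2i,1}$. Hence (F1) gives $\deg G\ge 2(n-2i-1)\ge2(n-2j+1)$.

For the second bound, we claim that if $2j+2\le n$, then the gradient of $G$ vanishes on $Z_{n,j+1}$. By density it is enough to consider $f=g^2q$ with $g=(z-y_0)\cdots(z-y_j)$ and distinct $y_i$. Put $g_i=g/(z-y_i)$. Each subspace $g_i^2\cP_{n-2j}$ contains $f$ and lies in $Z_{n,j}$, so the derivative of $G$ at $f$ vanishes on it. The sum of these subspaces contains $g^2\cP_{n-2j-2}$. It also contains $\sum_i g_i^2\cP_1$, which is $\cP_{2j+1}$ by partial fractions. The sum is therefore $\cP_n$, which proves the claim.

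If $n=2r$, we apply the claim $r-j$ times, each time passing to a nonzero partial derivative. We arrive at a nonzero polynomial vanishing on $Z_{2r,r}$. By (F2), $\deg G\ge(r+1)+(r-j)=n-j+1$. If $n$ is odd, choose $u\in\cP_1$ such that $f\mapsto G(uf)$ is nonzero on $\cP_{n-1}$. This polynomial vanishes on $Z_{n-1,j}$, so the even case gives $\deg G\ge n-j$.
\end{proof}

We now pass to matrices. Fix signs $\sigma_1,\dots,\sigma_{n-2j}\in\{\pm1\}$. With the blocks of \eqref{eq:block}, let
\[
\widehat A=\bigoplus_{i=1}^jJ(y_i,\epsilon_i)\oplus\diag(\sigma_1x_1,\dots,\sigma_{n-2j}x_{n-2j}),\qquad
\widehat B=\bigoplus_{i=1}^jR\oplus\diag(\sigma_1,\dots,\sigma_{n-2j}),
\]
and let $\Psi(T,x,y,\epsilon)=(T^T\widehat AT,T^T\widehat BT)$. The determinant of this pencil is
\begin{equation}\label{eq:char}
\pm(\det T)^2\prod_{i=1}^j\big((z-y_i)^2-\epsilon_i\big)\prod_{i=1}^{n-2j}(z-x_i).
\end{equation}
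A critical minor need not be a function of $\det(A-zB)$. The next lemma shows that this freedom does not lower the degree. Its proof adapts the method that Kostant \cite{Kostant} used for the adjoint representation.

\begin{lemma}\label{lem:transfer}
Let $1\le j\le n/2$, and let $F$ be a nonzero polynomial on the space $V$ of complex symmetric pairs. If $F(\Psi(T,x,y,0))=0$ for all complex $T,x,y$, then $\deg F\ge\omega(n,j)$.
\end{lemma}
\begin{proof}
Write $\det(A-zB)=\sum_{i=0}^nc_i(A,B)z^i$. Each $c_i$ is homogeneous of degree $n$, and by (F3) the sequence $c_0,\dots,c_n$ is regular in $\C[V]$. Hence $\C[V]$ is a free module over the polynomial ring $\C[c_0,\dots,c_n]$, with a homogeneous basis $\{b_\alpha\}$. Expanding each homogeneous component of $F$, we obtain
\begin{equation}\label{eq:expand}
F=\sum_\alpha b_\alpha\,G_\alpha(c_0,\dots,c_n),\qquad n\deg G_\alpha\le\deg F .
\end{equation}
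Some $G_\alpha$ is nonzero. By Lemma~\ref{lem:scalar}, it suffices to prove that every $G_\alpha$ vanishes on $Z_{n,j}$.

Let $f=\sum f_iz^i$ have degree $n$, with $j$ double roots and $n-2j$ simple roots. Such $f$ are dense in $Z_{n,j}$. Let $V_f\subset V$ be the set where $c_i=f_i$ for all $i$. Every irreducible component of $V_f$ has dimension at least $n(n+1)-(n+1)=n^2-1$.

By (F4), two pairs in $V_f$ with the same Jordan structure are congruent, necessarily by a matrix with $\det T=\pm1$. So $V_f$ is a union of finitely many orbits of a group of dimension $n^2-1$. If some double eigenvalue $y$ is semisimple, then the pencil is congruent to one with a direct summand $(y-z)I_2$. Its stabilizer contains a copy of the orthogonal group $O_2(\C)$, so its orbit has dimension less than $n^2-1$. Consequently $V_f$ has pure dimension $n^2-1$, and the orbit $\mathcal O$ in which all $j$ double eigenvalues have Jordan blocks of size two is dense in $V_f$.

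Again by (F4), every point of $\mathcal O$ has the form $\Psi(T,x,y,0)$. Thus $F$ vanishes on $\mathcal O$, and hence on $V_f$. At a point of $\mathcal O$, differentiate \eqref{eq:char} with respect to the scale of $T$ and to $x_i,y_i,\epsilon_i$. This gives nonzero multiples of
\[
f,\qquad \frac f{z-x_i},\qquad \frac f{z-y_i},\qquad \frac f{(z-y_i)^2},
\]
which form a basis of $\cP_n$. So the differentials of $c_0,\dots,c_n$ are independent on $\mathcal O$. The ring
\[
\mathcal R_f=\C[V]/(c_0-f_0,\dots,c_n-f_n)
\]
is therefore a generically reduced complete intersection, and so it is reduced \cite[Thm.~18.15]{Eis}. By the Nullstellensatz, $F=0$ in $\mathcal R_f$. The images of the $b_\alpha$ form a basis of $\mathcal R_f$ over $\C$, so \eqref{eq:expand} gives $G_\alpha(f)=0$ for every $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take all parameters real, with $T$ nonsingular, all $y_i>0$, and the numbers $x_i,y_i$ distinct and nonzero. For small $\epsilon$, each block $J(y_i,\epsilon_i)$ and each block $R$ has inertia $(1,0,1)$. As $j\le k$, we can choose the $\sigma_i$ and the signs of the $x_i$ so that $\widehat A$ and $\widehat B$ have the prescribed inertias. Match equal signs on the two diagonals as often as possible. The number of positive $x_i$ is then
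\[
\min\{n_+(A),n_+(B)\}+\min\{n_-(A),n_-(B)\}-2j=\ell+2k-2j .
\]
Here we used $\ell+|n_+(A)-n_+(B)|=\max\{|s(A)|,|s(B)|\}=n-2k$.

These conditions define a nonempty open set of real parameters $(T,x,y)$. For each test choose a critical minor $F$ of degree less than $\omega(n,j)$. By Lemma~\ref{lem:transfer}, $F(\Psi(T,x,y,0))$ is a nonzero polynomial in $(T,x,y)$. We can therefore fix a point of the open set at which none of these finitely many polynomials vanishes. By Lemma~\ref{lem:minor}, the pairs $\Psi(T,x,y,\epsilon)$ with $\epsilon$ small enough are indistinguishable. Let $(A_h,B_h)$ be such a pair with $h$ of the $\epsilon_i$ negative and the other $j-h$ positive. By \eqref{eq:char}, it is simple and has the stated eigenvalue counts.
\end{proof}

\begin{remark}
The invertible linear substitution $(A,B)\mapsto(A-aB,bB-A)$ preserves weights and sends eigenvalues in $(a,b)$ to positive ones. The theorem therefore applies equally to the interval bounds of \cite[Cor.~10]{NN}, when $a$ and $b$ are not eigenvalues. It also rules out any improvement by formulas that do not grow with $n$. Indeed, an $m\times m$ block matrix whose blocks are noncommutative polynomials of degree at most $e$ in $A$ and $B$ has weight at most $nme$, which is below $\omega(n,k)$ whenever $me<n/2$.
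\end{remark}

\begin{remark}
Each test may be chosen in the light of earlier outcomes, provided that the number of steps has some bound depending only on $n$. A test has finitely many outcomes, so only finitely many tests can then occur. The theorem does not restrict methods whose number of steps grows without bound as the eigenvalues approach one another.
\end{remark}

\subsection{Sharpness}
Classical tools show that $\omega(n,k)$ is close to the true threshold.

\begin{proposition}\label{prop:upper}
Prescribe inertias as in Theorem~\ref{thm:lower}. There are $n+2$ tests of weight at most $2n(n-k)$ that, among the simple Hermitian pairs with these inertias, distinguish every pair with $n_C=0$ from every pair with $n_C=2k$, and every pair with $n_+=\ell+2k$ from every pair with $n_+=\ell$.
\end{proposition}
\begin{proof}
Let $f(z)=\det(A-zB)$ have roots $\lambda_i$, including $c$ nonreal pairs, and put $g_i=f/(z-\lambda_i)$. The polynomial
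\[
n\,\frac{f(z)f'(w)-f'(z)f(w)}{z-w}-f'(z)f'(w)=\sum_{i<m}\big(g_i(z)-g_m(z)\big)\big(g_i(w)-g_m(w)\big)
\]
has degree at most $n-2$ in each variable. Its coefficients form a real symmetric matrix $D$ of size $n-1$, with entries of degree $2n$ in $(A,B)$. The $g_i$ are a basis of $\cP_{n-1}$, so $D\oplus[0]$ is congruent to the form $n\sum u_i^2-(\sum u_i)^2$ on the real space of vectors $u$ that take conjugate values at conjugate roots. On this space $\sum u_i^2$ has inertia $(n-c,0,c)$ and is positive at $(1,\dots,1)$. Passing to the orthogonal complement of that vector shows that $D$ has inertia $(n-1-c,0,c)$.

As tests we take the $n+1$ coefficients of $f$ and the leading principal submatrix of $D$ of size $n-k$. This submatrix is positive definite when $c=0$ and is not when $c\ge k$, which proves the first assertion.

Now suppose that a pair has $n_+=\ell+2k$. Then $n_C=0$ by \eqref{eq:NN}. By Descartes' rule, the coefficients of $f(z)$ have at least $\ell+2k$ sign changes, so those of $f(-z)$ have at most $n-\ell-2k$. Any pair indistinguishable from this one thus has $n_-\le n-\ell-2k$ and $n_C\le2k-2$. Hence it has $n_+\ge\ell+2$.
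\end{proof}

We do not know the exact threshold for $k\ge2$. For the three laws of Section~\ref{sec:exact}, on the other hand, there is no gap.

\begin{theorem}\label{thm:optimal}
Let $n\ge2$, and consider the class of simple real symmetric pairs.
\begin{itemize}
\item[(i)] A finite set of tests that determines $n_C(A,B)$ contains a test of weight at least $2n(n-1)$, the weight of $\cC$.
\item[(ii)] A single test that determines $n_+(A,B)-n_-(A,B)$ has weight at least $2n^2$, the weight of $\cS$.
\item[(iii)] A test of degree one whose signature equals $n_R(A,B)$ has size at least $2n^2-n$, the size of $\cL$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (i) follows from Theorem~\ref{thm:lower} with $j=1$. Part (ii) is the case $d=1$, $t=0$ of Theorem~\ref{thm:polylower} below.

For (iii), write the test as $H_0+H_1(A,B)$ with $H_1$ linear. Let $N$ be its size and $\rho$ the largest rank of $H_1$ on real symmetric pairs. Expanding a minor by multilinearity in its columns shows that its degree is at most $\rho$. The last assertion of Theorem~\ref{thm:lower} therefore gives $\rho\ge2n(n-1)$.

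The simple pairs with $n$ real eigenvalues form a nonempty open set, so at one of them $E=H_1(A,B)$ has rank $\rho$. Scaling the pair does not change its eigenvalues, and so $s(H_0\pm\tau E)=n$ for all $\tau>0$. For large $\tau$ we have $n_-(H_0\pm\tau E)\ge n_\mp(E)$. Hence $n\le N-2n_-(E)$ and $n\le N-2n_+(E)$. Averaging these gives $N\ge n+\rho\ge2n^2-n$.
\end{proof}

\section{Polynomial eigenvalue problems}\label{sec:poly}
Let $P(z)=\sum_{i=0}^dz^iA_i$ have Hermitian $n\times n$ coefficients, with $d\ge1$. We call $P$ \emph{simple} if $A_d$ is nonsingular and $\det P$ has $nd$ distinct roots. Tests and critical minors are defined as before, now in the entries of $A_0,\dots,A_d$, and Lemma~\ref{lem:minor} is unchanged. The inertias of $P(a)$ and $P(b)$ give a lower bound on the number of eigenvalues in $(a,b)$ \cite[Sec.~5]{NN}. Applying Theorem~\ref{thm:exact} to a Hermitian linearization gives the exact number, at size $n^2d^2$. We now save a factor of $d$.

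For a Hermitian matrix polynomial $Q$ of the same size and of degree at most $d$, write
\[
\frac{P(w)\otimes Q(z)-P(z)\otimes Q(w)}{w-z}=\sum_{i,m=0}^{d-1}w^iz^mW_{im},\qquad \Bez(P,Q)=[W_{im}] .
\]
This is a Hermitian matrix of size $dn^2$, a Kronecker product Bezoutian of the kind studied by Barnett and Lancaster \cite{BL}. Split $u\in(\C^n\otimes\C^n)^d$ as $u_++u_-$, where the $d$ components of $u_+$ are symmetric tensors and those of $u_-$ are skew-symmetric. For $t\in\R$, the form
\[
\cH_t(u)=u_+^*\Bez\big(P,(z-t)P'\big)u_++2\re\big(u_-^*\Bez(P,P)u_+\big)
\]
is a test of degree $2$ and size $dn^2$.

\begin{theorem}\label{thm:poly}
If $P$ is Hermitian and simple, then $s(\cH_t)=\sum\sign(\lambda-t)$, the sum being over the real eigenvalues $\lambda$ of $P$. In particular, if $a<b$ are not eigenvalues, then $(a,b)$ contains exactly $\frac12(s(\cH_a)-s(\cH_b))$ eigenvalues.
\end{theorem}
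\begin{proof}
Choose an eigenvector $x_\lambda$ for each eigenvalue $\lambda$. Since $\lambda$ is simple, $\kappa_\lambda=x_{\bar\lambda}^*P'(\lambda)x_\lambda$ is nonzero, and it is real if $\lambda$ is real. The vectors $v_\lambda=(\lambda^ix_\lambda)_{i=0}^{d-1}$ are eigenvectors of the block companion matrix, so they form a basis of $\C^{nd}$. From $P(\lambda)x_\lambda=0$ we get
\[
\sum_{i,m}w^i\lambda^mW_{im}(x_\lambda\otimes y)=\frac{P(w)x_\lambda}{w-\lambda}\otimes Q(\lambda)y .
\]
Together with $x_\mu^*P(\bar\mu)=0$, this yields
\begin{equation}\label{eq:gram}
(v_\mu\otimes y')^*\Bez(P,Q)(v_\lambda\otimes y)=
\begin{cases}\kappa_\lambda\,y'^*Q(\lambda)y&\text{if }\mu=\bar\lambda,\\0&\text{otherwise.}\end{cases}
\end{equation}

Taking $Q=P$ shows that $\sum_\lambda v_\lambda\otimes y_\lambda$ lies in the kernel of $\Bez(P,P)$ exactly when $P(\lambda)y_\lambda=0$ for all $\lambda$. The kernel thus has the basis $\{v_\lambda\otimes x_\lambda\}$, whose members have symmetric components. Swapping the two tensor factors changes the sign of $\Bez(P,P)$, so this matrix maps vectors with symmetric components to vectors with skew-symmetric ones. By Lemma~\ref{lem:saddle}, $s(\cH_t)$ is therefore the signature of $\Bez(P,(z-t)P')$ on that kernel.

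By \eqref{eq:gram}, the Gram matrix of the basis is block diagonal. A real eigenvalue contributes the entry $(\lambda-t)\kappa_\lambda^2$. A nonreal pair contributes a $2\times2$ Hermitian block with zero diagonal, whose signature is zero.
\end{proof}

The sign of $\kappa_\lambda$ is the sign characteristic of the real eigenvalue $\lambda$ \cite{MNTX}. It enters squared, which is why no cancellation takes place.

\begin{theorem}\label{thm:polylower}
Let $nd\ge2$, fix real numbers $t$ and $a<b$, and consider the class of simple real symmetric $n\times n$ matrix polynomials of degree $d$. A finite set of tests that determines the number of eigenvalues in $(a,b)$ contains a test of weight at least $2n(nd-1)$. A single test that determines $\sum\sign(\lambda-t)$ has weight at least $2dn^2$, the weight of $\cH_t$.
\end{theorem}
\begin{proof}
We use the boundary principle mentioned after Theorem~\ref{thm:lower}. Let $\Phi$ be a real polynomial in the entries of a symmetric $P$, irreducible over $\C$, and let $P_0$ be a real zero at which its gradient is nonzero. Suppose that near $P_0$ every $P$ with $\Phi\ne0$ is simple, and that the quantity in question takes one value where $\Phi>0$ and another where $\Phi<0$. Choose a critical minor of each test. By Lemma~\ref{lem:minor}, their product vanishes at all real zeros of $\Phi$ near $P_0$. These zeros are Zariski dense in the hypersurface $\Phi=0$, so $\Phi$ divides one of the minors.

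Let $\Delta$ be the discriminant of $\det P$, regarded as a binary form of degree $nd$. It is homogeneous of degree $2n(nd-1)$. We claim that it is irreducible. Let $Y$ be the set of complex symmetric $P$ such that
\begin{equation}\label{eq:double}
P(\lambda)x=0,\qquad x^TP'(\lambda)x=0
\end{equation}
for some $\lambda\in\C$ and $x\ne0$. For fixed $(\lambda,x)$ these are $n+1$ independent linear conditions on $P$. So $Y$ is the image of a vector bundle over an irreducible base, and it is irreducible.

Suppose that $A_d$ is nonsingular. Then $\lambda$ is a multiple root of $\det P$ if and only if \eqref{eq:double} has a solution $x\neq0$. Indeed, if $\ker P(\lambda)$ is spanned by $x$, then $(\det P)'(\lambda)$ is a nonzero multiple of $x^TP'(\lambda)x$. If the kernel is larger, then the root is multiple, and the kernel contains a nonzero solution of $x^TP'(\lambda)x=0$.

The polynomial $\det A_d$ is irreducible, as the determinant of a generic symmetric matrix. Let $P_\infty$ be real and diagonal, with one entry of degree $d-1$ and the others of degree $d$, and with $nd-1$ distinct roots different from $t$. At $P_\infty$ we have $\det A_d=0$ and $\Delta\ne0$, so $\det A_d$ does not divide $\Delta$. It follows that the zero set of $\Delta$ is the closure of $Y$, and that $\Delta$ is a power of an irreducible polynomial.

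Next take a real symmetric family $P_\epsilon$, affine in $\epsilon$, with $\det P_\epsilon=((z-y)^2-\epsilon)q(z)$. Here $y\in(a,b)\setminus\{t\}$, and $q$ has $nd-2$ distinct roots different from $y,a,b,t$. A diagonal family will do when $d\ge2$. When $d=1$, use the direct sum of \eqref{eq:block} and a diagonal pencil. The function $\Delta(P_\epsilon)$ has a simple zero at $\epsilon=0$. Hence $\Delta$ is irreducible and has nonzero gradient at $P_0$. Near $P_0$, the sign of $\Delta$ decides whether the two eigenvalues near $y$ are real, so both quantities in the theorem jump. Thus $\Delta$ divides a critical minor, which proves the first assertion.

For the second, apply the principle to two more irreducible polynomials. At a real diagonal simple $P$ that has $t$ as an eigenvalue, $\det P(t)$ has nonzero gradient, and nearby its sign decides on which side of $t$ that eigenvalue lies. At $P_\infty$, $\det A_d$ has nonzero gradient, and nearby its sign decides the sign of the one large real eigenvalue. The critical minor is therefore divisible by the three nonproportional irreducible polynomials $\Delta$, $\det P(t)$ and $\det A_d$. Its degree is at least $2n(nd-1)+2n=2dn^2$.
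\end{proof}

\section{Geometric multiplicities}\label{sec:geom}
For pencils, one additional test removes the assumption that the eigenvalues are distinct. Let $\cL'$ be defined like $\cL$, but with $K$ and $L$ symmetric, and let $\cS'(S,K)=-\re\langle S+K,AKB^T\rangle$, with $S$ symmetric and $K$ skew-symmetric as before.

\begin{theorem}
For all Hermitian $A,B$ with $B$ nonsingular,
\[
s(\cL)+s(\cL')=\sum_{\lambda\in\R}\gamma(\lambda),\qquad
s(\cS)+s(\cS')=\sum_{\lambda\in\R}\sign(\lambda)\gamma(\lambda).
\]
\end{theorem}
\begin{proof}
The identities $s(\cL)=s(q_0|_{\cN_+})$ and $s(\cS)=s(q_1|_{\cN_+})$ in the proof of Theorem~\ref{thm:exact} used only the nonsingularity of $B$. The same argument gives $s(\cL')=s(q_0|_{\cN_-})$. For $\cS'$, the map $K\mapsto X=KB^T$ sends the skew-symmetric $K$ with $AKB^T$ skew-symmetric bijectively onto $\cN_-$, and $-\langle K,AKB^T\rangle=\tr(\overline KAX)=q_1(X)$. So $s(\cS')=s(q_1|_{\cN_-})$ by Lemma~\ref{lem:saddle}. Now apply Lemma~\ref{lem:trace}.
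\end{proof}

\section{Examples}\label{sec:ex}

\subsection{A perturbed Jordan block}
Take $(A,B)=(J(y,\epsilon),R)$ with $y>0$, whose eigenvalues are $y\pm\sqrt\epsilon$. If $\alpha$ and $\beta$ are the $(1,2)$ entries of $K$ and $L$, then
\[
\cC=2|\alpha y+\beta|^2-2\epsilon|\alpha|^2 .
\]
The signature is $2$ for $\epsilon<0$ and $0$ for $\epsilon>0$, as Theorem~\ref{thm:exact} predicts. The matrix $ASB^T$ is symmetric exactly when $s_{11}=\epsilon s_{22}$. On this subspace, in the coordinates $(s_{12},s_{22})$, the form $\cS$ has the matrix
\[
2\begin{bmatrix}y&\epsilon\\ \epsilon&y\epsilon\end{bmatrix}.
\]
Its signature is $0$ for $\epsilon<0$, is $2$ for $0<\epsilon<y^2$, and is $0$ for $\epsilon>y^2$. These three cases correspond to no real eigenvalues, two positive eigenvalues, and one eigenvalue of each sign.

\subsection{A large nearly definite pencil}
One of the experiments in \cite[Sec.~7.3]{NN} has $n=5000$ and a matrix $B$ with ten negative eigenvalues. For $n=5000$ and $k=10$, the bounds \eqref{eq:NN} leave the eleven counts $\ell,\ell+2,\dots,\ell+20$. By Theorem~\ref{thm:lower}, all eleven remain possible in the worst case after any fixed number of tests of weight below $49{,}810{,}000$. For simple pairs, weight $49{,}900{,}000$ always excludes one of the two extreme counts, by Proposition~\ref{prop:upper}. The two tests $\cC$ and $\cS$, of weight at most $50{,}000{,}000$, give the exact count.

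\begin{thebibliography}{99}\small
\bibitem{BL} S.~Barnett and P.~Lancaster. Some properties of the Bezoutian for polynomial matrices. \emph{Linear Multilinear Algebra}, 9:99--110, 1980.
\bibitem{BPR} S.~Basu, R.~Pollack, and M.-F.~Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.
\bibitem{BCS} P.~B\"urgisser, M.~Clausen, and M.~A.~Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.
\bibitem{Carlson} D.~H.~Carlson. On real eigenvalues of complex matrices. \emph{Pacific J. Math.}, 15:1119--1129, 1965.
\bibitem{CC} Y.~Chabrillac and J.-P.~Crouzeix. Definiteness and semidefiniteness of quadratic forms revisited. \emph{Linear Algebra Appl.}, 63:283--292, 1984.
\bibitem{DDD} F.~De~Ter\'an, A.~Dmytryshyn, and F.~M.~Dopico. Generic symmetric matrix pencils with bounded rank. arXiv:1808.03118, 2018.
\bibitem{Eis} D.~Eisenbud. \emph{Commutative Algebra with a View Toward Algebraic Geometry}. Springer, 1995.
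\bibitem{Fuller} A.~T.~Fuller. Conditions for a matrix to have only characteristic roots with negative real parts. \emph{J. Math. Anal. Appl.}, 23:71--98, 1968.
\bibitem{Gant} F.~R.~Gantmacher. \emph{The Theory of Matrices}, volumes 1 and 2. Chelsea, 1959.
\bibitem{GKZ} I.~M.~Gelfand, M.~M.~Kapranov, and A.~V.~Zelevinsky. \emph{Discriminants, Resultants, and Multidimensional Determinants}. Birkh\"auser, 1994.
\bibitem{Johnson} C.~R.~Johnson. The inertia of a product of two Hermitian matrices. \emph{J. Math. Anal. Appl.}, 57:85--90, 1977.
\bibitem{KM} R.~Koll\'ar and P.~D.~Miller. Graphical Krein signature theory and Evans--Krein functions. \emph{SIAM Rev.}, 56:73--123, 2014.
\bibitem{Kostant} B.~Kostant. Lie group representations on polynomial rings. \emph{Amer. J. Math.}, 85:327--404, 1963.
\bibitem{KV} A.~Kosti\'c and H.~Voss. On Sylvester's law of inertia for nonlinear eigenvalue problems. \emph{Electron. Trans. Numer. Anal.}, 40:82--93, 2013.
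\bibitem{Lax} P.~D.~Lax. On the discriminant of real symmetric matrices. \emph{Comm. Pure Appl. Math.}, 51:1387--1396, 1998.
\bibitem{MNTX} V.~Mehrmann, V.~Noferini, F.~Tisseur, and H.~Xu. On the sign characteristics of Hermitian matrix polynomials. \emph{Linear Algebra Appl.}, 511:328--364, 2016.
\bibitem{NN} Y.~Nakatsukasa and V.~Noferini. Inertia laws and localization of real eigenvalues for generalized indefinite eigenvalue problems. \emph{Linear Algebra Appl.}, 578:272--296, 2019. Results are numbered as in arXiv:1711.00495 (November 2017).
\bibitem{RSWY} C.~Raicu, S.~V~Sam, J.~Weyman, and F.~Yang. Powers of binary forms and derived Hermite reciprocity. arXiv:2602.15175, 2026.
\bibitem{Wat} W.~C.~Waterhouse. The codimension of singular matrix pairs. \emph{Linear Algebra Appl.}, 57:227--245, 1984.
\bibitem{Wathen} A.~Wathen. On complex eigenvalues of a real nonsymmetric matrix. arXiv:2503.18501, 2025.
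\end{thebibliography}
\end{document}
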